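# On the order of smoothing in copula-based estimation of the conditional density function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional density can be estimated by multiplying a Bernstein estimator of the copula density by a kernel estimator of the marginal density. One can also multiply first and apply the kernel afterwards. We compare the $L^1$ risks of these two estimators, for a symmetric, compactly supported kernel and Bernstein orders not exceeding the sample size. Suppose that the response has a Lipschitz density and a finite moment of order greater than one. Then, for every copula density and all large samples, smoothing last is never worse, up to a distribution-dependent constant and an explicit change of bandwidth. It can be better by a power of the sample size. We determine the exact worst-case rates of both estimators over compactly supported Hölder joint densities of any smoothness, with margins that may vanish. For smoothness two the rates are $n^{-1/5}$ and $n^{-1/4}$, whereas the classical kernel estimator attains $n^{-1/3}$. A very heavy-tailed response can reverse the comparison.

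*AMS subject classifications:* 62G05, 62G07, 62G20

*Keywords:* Bernstein estimation, Conditional density, Copula, $L^1$ risk, Rate of convergence

## 1. Introduction

Consider a random sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from a pair $(X,Y)$ with joint density $h$. Write $F,G$ for the marginal distribution functions, $f,g$ for their densities and $c$ for the copula density. The conditional density of $Y$ given $X=x$ is

$$f_x(y)=c\{F(x),G(y)\}g(y).\tag{1}$$

Let $F_n,G_n$ be the empirical margins and $R_i,S_i$ the ranks of $X_i,Y_i$. For $0\le k\le m-1$ and $1\le i\le n$, put

$$B_k(t)=m\binom{m-1}{k}t^k(1-t)^{m-1-k},\qquad k(i)=\lfloor m(i-1)/n\rfloor .$$

The Bernstein estimator of $c$ of order $m$ (see [9,14]) can then be written as

$$c_{m,n}(u,v)=\frac1n\sum_{i=1}^nB_{k(R_i)}(u)B_{k(S_i)}(v).$$

For a kernel $K_0$ and a bandwidth $b$, let $K_b=K_0(\cdot/b)/b$ and $\widehat g(y)=\int K_b(y-z)\,dG_n(z)$. Janssen, Swanepoel and Veraverbeke [10] derived two estimators from (1), viz.

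$$\widehat f^{*}_{x,m,b}(y)=c_{m,n}\{F_n(x),G_n(y)\}\int K_b(y-z)\,dG_n(z),\tag{2}$$

$$\widehat f_{x,m,b}(y)=\int K_b(y-z)\,c_{m,n}\{F_n(x),G_n(z)\}\,dG_n(z).\tag{3}$$

They differ only in the order of multiplication and smoothing. The first is a Bernstein version of the product estimator of Faugeras [6]. The second was proposed because it is continuous in $y$.

We ask whether the order also matters for accuracy. The evidence in [10] points both ways. The pointwise rate obtained there for (3) is slightly slower than $n^{-4/13}$, against $n^{-1/3}$ for (2), yet (3) does better in the simulations.

We use the risk

$$\mathcal R_n(m,b)=\mathrm E\iint|\widehat f_{x,m,b}(y)-f_x(y)|\,dy\,dF(x),$$

as in [11], and write $\mathcal R_n^*(m,b)$ for the risk of (2). Throughout, $m$ and $b$ are deterministic, with $1\le m\le n$ and $b>0$. This range contains all orders used in [10].

In Section 2 we find the order of $\mathcal R_n^*(m,b)$ for an arbitrary joint density. We deduce, under two conditions on $g$ alone, that $\mathcal R_n\{m,\min(b,1/m)\}$ is at most a constant times $\mathcal R^*_n(m,b)$ for large $n$.

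In Section 3 we show that there is no converse. For compactly supported joint densities of Hölder smoothness $\beta\le2$, the best worst-case rates are exactly $n^{-\beta/(4\beta+2)}$ for (2) and $n^{-\beta/(3\beta+2)}$ for (3). We also obtain the rates for $\beta>2$, and we separate the two estimators at a single infinitely differentiable density.

## 2. Risk comparison for an arbitrary copula density

The Bernstein approximation of $c$ is $c_m(u,v)=\sum_{k,\ell}p_{k\ell}B_k(u)B_\ell(v)$, where $p_{k\ell}$ is the integral of $c$ over $[k/m,(k+1)/m]\times[\ell/m,(\ell+1)/m]$. Put

$$\varepsilon_m=\|c_m-c\|_1,\qquad\rho_n(b)=\mathrm E\|\widehat g-g\|_1,\qquad\Delta_n(m,b)=\varepsilon_m+(m/n)^{1/2}+\rho_n(b).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$, $m$ or $b$.

**Theorem 1.** *Consider the following conditions.*

(a) *$K_0$ is a symmetric continuous probability density of bounded variation that vanishes outside $[-1,1]$.*

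(b) *$g\le A\sqrt{G(1-G)}$ almost everywhere, for some finite $A$.*

(c) *$\mathrm E|Y|^\vartheta<\infty$ for some $\vartheta>1$.*

*For every joint density $h$, the following statements hold for $n\ge n_0$, $1\le m\le n$ and $b>0$. The constants and $n_0$ depend on $h$ and $K_0$.*

(i) *Under (a), $\mathcal R_n^*(m,b)\asymp\Delta_n(m,b)$.*

(ii) *Under (a)–(c), $\mathcal R_n\{m,\min(b,1/m)\}\lesssim\mathcal R_n^*(m,b)$.*

The proof needs some notation and four lemmas. Let $Z_i=(U_i,V_i)=(F(X_i),G(Y_i))$, and let $\mathbb F_n,\mathbb G_n$ be the empirical distribution functions of the $U_i$ and the $V_i$. Almost surely, $F_n=\mathbb F_n\circ F$ and $G_n=\mathbb G_n\circ G$. Let $D$ be the larger of the uniform distances of $\mathbb F_n$ and $\mathbb G_n$ from the identity. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr(D>\lambda n^{-1/2})\le4e^{-2\lambda^2}$. Set

$$r=m^{-1/2},\qquad\tau=(nr)^{-1/2},\qquad\varphi(t)=\sqrt{t(1-t)},\qquad M_k=\max_tB_k(t).$$

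Note that $r\ge n^{-1/2}$ and $\tau\le\min\{n^{-1/4},(m/n)^{1/2}\}$.

Each $B_k$ is a unimodal beta density, so its variation is at most $2M_k\le 2m$. Stirling's formula gives

$$M_k\lesssim m\{\min(k+1,m-k)\}^{-1/2},\qquad\max_kB_k(t)\lesssim m^{1/2}/\varphi(t).\tag{4}$$

Since $\varphi^2B_k'=\{k-(m-1)t\}B_k$, binomial and beta moments give

$$\frac1m\sum_k\frac{\varphi^2B_k'^2}{B_k}=m-1=\int_0^1\frac{\varphi^2B_k'^2}{B_k},\qquad\text{whence}\quad\int_0^1\varphi|B_k'|\le m^{1/2}.\tag{5}$$

For fixed $\delta,\lambda>0$, the local limit theorem (or positivity, when $m$ is bounded) shows that

$$B_k(t)\gtrsim m^{1/2}\quad\text{if }\ \delta\le t\le1-\delta\ \text{ and }\ |k/m-t|\le\lambda r.\tag{6}$$

By Hoeffding's inequality, $B_k(t)\le1$ if $|k/m-t|\ge\delta$ and $m$ is large.

The map $i\mapsto k(i)$ takes the value $k$ exactly $n/m+e_{k+1}-e_k\le2n/m$ times, where $e_k=\lceil nk/m\rceil-nk/m\in[0,1)$. Put $s_0=n^{-1}\sum_iB_{k(i)}$. Then $n(s_0-1)$ is the derivative of $\sum_ke_k\binom mkt^k(1-t)^{m-k}$. Also $|i/n-k(i)/m|\le2/m$. Therefore

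$$0\le s_0\le2,\qquad|s_0-1|\le\frac{m^{1/2}}{n\varphi},\qquad\frac1n\sum_iB_{k(i)}(t)\Big(\frac in-t\Big)^2\lesssim r^2.\tag{7}$$

Finally, let $a$, $a_m$ and $\widehat a$ denote the functions $c\{F(x),G(y)\}$, $c_m\{F(x),G(y)\}$ and $c_{m,n}\{F_n(x),G_n(y)\}$, and put

$$\widehat s(y)=\int\widehat a(x,y)\,dF(x),\qquad\alpha_k=\int_0^1B_k\{\mathbb F_n(u)\}\,du.$$

**Lemma 1.** *With absolute constants, $\mathrm E\max_k\alpha_k^2\lesssim1$, $\ \mathrm E\,n^{-1}\sum_i(\alpha_{k(i)}-1)^2\lesssim\tau^2$, and*

$$\mathrm E\int_0^1|s_0\circ\mathbb F_n-1|+\mathrm E\int|\widehat s-1|\,d(G+G_n)\lesssim\tau.$$

**Proof.** We have $\alpha_k=\sum_{j=0}^nB_k(j/n)(U_{(j+1)}-U_{(j)})$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Its mean is a Riemann sum within $2M_k/n$ of 1. In particular, $\sum_jB_k(j/n)^2\lesssim nM_k$.

Write the spacings as $E_j/\Sigma$, where the $E_j$ are independent standard exponentials with sum $\Sigma$. The spacings are independent of $\Sigma$, so the Marcinkiewicz–Zygmund inequality gives

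$$\mathrm E(\alpha_k-\mathrm E\alpha_k)^6=\frac{\mathrm E[\sum_j\{B_k(j/n)-\mathrm E\alpha_k\}(E_j-1)]^6}{\mathrm E\Sigma^6}\lesssim(M_k/n)^3.$$

Thus $\mathrm E(\alpha_k-1)^6\lesssim(M_k/n)^3$. By (4), $\sum_k(M_k/n)^3\lesssim1$ and $n^{-1}\sum_iM_{k(i)}\lesssim m^{1/2}$. The first two claims follow.

By (7), $n^{-1}\sum_{j=0}^n|s_0(j/n)-1|\lesssim\tau^2\le\tau$. This bounds the expected integrals of $|s_0\circ\mathbb F_n-1|$ and $|s_0\circ G_n-1|$. Now write

$$\widehat s-1=\frac1n\sum_i(\alpha_{k(R_i)}-1)\,B_{k(S_i)}\circ G_n+(s_0\circ G_n-1).$$

The integral $\int B_k\circ G_n\,dG$ has the law of $\alpha_k$, and $\int B_k\circ G_n\,dG_n\le3$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 2.** *With an absolute constant, $\mathrm E\iint|\widehat a-a_m|\,dF\,d(G+G_n)\lesssim(m/n)^{1/2}$.*

**Proof.** Let $\widetilde c(u,v)=n^{-1}\sum_iB_{\lfloor mU_i\rfloor}(u)B_{\lfloor mV_i\rfloor}(v)$. It has mean $c_m$ and, by (4), variance $\lesssim(m/n)c_m(u,v)/\{\varphi(u)\varphi(v)\}$. By Cauchy–Schwarz, $\mathrm E\|\widetilde c-c_m\|_1\lesssim(m/n)^{1/2}$.

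The sets $\{i:U_i<k/m\}$ and $\{i:k(R_i)<k\}$ are nested, and their sizes differ by $O(n^{1/2})$ in mean. Moreover, $B_{k-1}-B_k$ is the derivative of $\binom mkt^k(1-t)^{m-k}$, so $\sum_k\|B_k-B_{k-1}\|_1\lesssim m^{1/2}$. Telescoping gives

$$\mathrm E\,\frac1n\sum_i\|B_{k(R_i)}-B_{\lfloor mU_i\rfloor}\|_1\lesssim(m/n)^{1/2}.$$

The same holds in the second coordinate. Hence $\mathrm E\|c_{m,n}-c_m\|_1\lesssim(m/n)^{1/2}$.

It remains to change the arguments. Let $\sigma$ be the identity, $\mathbb F_n$, $\mathbb G_n$, $\mathbb G_n^{-1}$ or $\sigma_n(t)=\lceil nt\rceil/n$. Let $\sigma^-(t)$ be the Lebesgue measure of $\{\sigma<t\}$. Then

$$d_k=\|B_k\circ\sigma-B_k\|_1\le\int_0^1|B_k'(t)|\,|\sigma^-(t)-t|\,dt.$$

In each case $\sigma^-(t)$ is a uniform order statistic, a binomial proportion or a constant, and $\mathrm E\{\sigma^-(t)-t\}^2\lesssim\varphi^2(t)/n+n^{-2}$. Minkowski's inequality and (5) give $\mathrm Ed_k^2\lesssim m/n$.

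Let $\Pi$ be $c_m$ or $c_{m,n}$. Its coefficients are nonnegative, with row and column sums at most $2/m$. For two such maps $\sigma,\sigma'$ we get

$$\|\Pi(\sigma,\sigma')-\Pi\|_1\le\frac2m\sum_k(d_k+d_k'+d_k^2+d_k'^2),$$

which has mean $\lesssim(m/n)^{1/2}$. The two integrals in the lemma equal $\|c_{m,n}(\mathbb F_n,\mathbb G_n)-c_m\|_1$ and $\|c_{m,n}(\mathbb F_n,\sigma_n)-c_m(\cdot,\mathbb G_n^{-1})\|_1$, so the result follows. □

The next lemma bounds the random error from below, by a randomization that leaves both empirical margins fixed. For $z=(u,v)$ and $z'=(u',v')$, let

$$q(z,z')=\min\{c(u,v)c(u',v'),\ c(u,v')c(u',v)\}.$$

**Lemma 3.** *For each $\delta\in(0,1/2)$ there are $\lambda$ and $m_0$ with the following property. Let $m\ge m_0$ and $u_0\in[\delta,1-\delta]$. Let $\mathcal E$ be a set of pairs $(z,z')$ with $|u-u_0|\le r$ and $|u'-u_0|\ge\delta$, such that $\pi=\int_{\mathcal E}q\ge\delta/n$. Let $\xi_1,\dots,\xi_n$ be functions of the ordered responses such that $|\xi_{S_i}-\xi_{S_j}|\ge\theta$ whenever $(Z_i,Z_j)\in\mathcal E$ and $D\le\lambda r$. Then, for every real $t$, with a constant depending only on $\delta$,*

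$$\mathrm E\Big|\frac1n\sum_iB_{k(R_i)}\{\mathbb F_n(u_0)\}\,\xi_{S_i}-t\Big|\gtrsim\theta\,(m\pi/n)^{1/2}.$$

**Proof.** Form $\lfloor n/2\rfloor$ disjoint pairs $(Z_i,Z_j)$ in advance. Mark each pair, independently, with probability $q(Z_i,Z_j)/\{c(Z_i)c(Z_j)\}$. The function $q$ is unchanged when $v$ and $v'$ are exchanged. We may therefore exchange the responses in each marked pair with probability $1/2$, independently, without changing the law of the sample.

Given the original data and the marks, the statistic becomes a constant plus a Rademacher sum with coefficients

$$(2n)^{-1}\big[B_{k(R_i)}\{\mathbb F_n(u_0)\}-B_{k(R_j)}\{\mathbb F_n(u_0)\}\big](\xi_{S_i}-\xi_{S_j}).$$

By symmetry and Khintchine's inequality, its mean distance from $t$ is at least $2^{-1/2}$ times the Euclidean norm of these coefficients.

The number of marked pairs in $\mathcal E$ is binomial with mean $\mu\ge n\pi/3\ge\delta/3$. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $\delta/16$. Choose $\lambda$ with $4e^{-2\lambda^2}\le\delta/32$. With probability at least $\delta/32$ we then also have $D\le\lambda r$. For large $m$, (6) and the sentence after it show that each of these pairs has a coefficient of size $\gtrsim\theta m^{1/2}/n$. □

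The last lemma is the main step towards (ii). It says that the bias at a single order $m$ controls the gradient of $c_m$. The entropy iteration in its proof is in the spirit of Nash [12].

**Lemma 4.** *With an absolute constant, $\iint\varphi(v)|\partial_vc_m(u,v)|\,du\,dv\lesssim m\,\varepsilon_m$.*

**Proof.** We may take $m\ge2$. Let $Tp=m^{-1}\sum_k\bar p_kB_k$, where $\bar p_k=m\int_{k/m}^{(k+1)/m}p$. This is the Kantorovich operator. It is positive, it preserves integrals, and $c_m=(T\otimes T)c$.

Write $\mathcal I(p)=\|\varphi p'\|_1$ and $\operatorname{Ent}(p)=\int p\ln p$. We claim that, for polynomial probability densities $p$ on $[0,1]$,

$$\mathcal I(Tp)\le\Big(\frac m{m+1}\Big)^{1/2}\mathcal I(p),\qquad\mathcal I(Tp)^2\le4m\{\operatorname{Ent}(p)-\operatorname{Ent}(Tp)\},\qquad0\le\operatorname{Ent}(p)\le2\,\mathcal I(p)^{1/2}.\tag{8}$$

For the first inequality, $(Tp)'$ is the sum over $1\le k<m$ of the Beta$(k,m-k)$ densities, multiplied by

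$$\bar p_k-\bar p_{k-1}=\int p'(t)(1-|mt-k|)_+\,dt.$$

Under Beta$(k,m-k)$, the mean of $\varphi^2$ is $\varphi^2(k/m)\,m/(m+1)$. By concavity, $\sum_k\varphi(k/m)(1-|mt-k|)_+\le\varphi(t)$. Together these facts give the inequality.

For the second, write $(Tp)'=m^{-1}\sum_k(\bar p_k-Tp)B_k'$. By Cauchy–Schwarz,

$$\mathcal I(Tp)^2\le\Big[\int\frac1m\sum_kB_k\big(\sqrt{\bar p_k}-\sqrt{Tp}\big)^2\Big]\Big[\int\frac2m\sum_k(\bar p_k+Tp)\frac{\varphi^2B_k'^2}{B_k}\Big].$$

The second factor equals $4(m-1)$ by (5). Since $(\sqrt x-\sqrt y)^2\le x\ln(x/y)-x+y$, the first factor is at most $m^{-1}\sum_k\bar p_k\ln\bar p_k-\operatorname{Ent}(Tp)$. By Jensen's inequality, this is at most $\operatorname{Ent}(p)-\operatorname{Ent}(Tp)$.

For the third, $p(v)-1=\int p'(t)\{\mathbf 1(t<v)-(1-t)\}\,dt$. The expression in braces has $L^2(dv)$ norm $\varphi(t)$, so $\|p\|_2\le1+\mathcal I(p)$. Hence $\operatorname{Ent}(p)\le2\ln\|p\|_2\le2\mathcal I(p)^{1/2}$.

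Now let $p$ be any probability density and put $\mathcal I_j=\mathcal I(T^jp)$. By (5), $\mathcal I_1\le m^{1/2}$. By (8), the sequence is nonincreasing and

$$j\,\mathcal I_{2j}^2\le4m\operatorname{Ent}(T^jp)\le8m\,\mathcal I_j^{1/2}.$$

Induction gives $\mathcal I_j\le8(m/j)^{2/3}$ when $j$ is a power of two, and hence $\mathcal I_j\le13(m/j)^{2/3}$ for all $j$. For $j>m$, the first inequality in (8) gives $\mathcal I_j\le13\{m/(m+1)\}^{(j-m)/2}$. Thus $\mathcal I_j\le\lambda_j$, where the $\lambda_j$ do not depend on $p$ and $\sum_j\lambda_j\lesssim m$.

Splitting into positive and negative parts and using Fubini's theorem, we obtain $\|\varphi(v)\,\partial_v(T\otimes T)^j\phi\|_1\le\lambda_j\|\phi\|_1$ for every integrable $\phi$. Apply this to

$$c_m=\sum_{j=1}^J(T\otimes T)^j(c-c_m)+(T\otimes T)^{J+1}c$$

and let $J\to\infty$. □

**Proof of Theorem 1.** (i) Let $L^*$ be the loss of (2), and put $\mathcal D=\iint|\widehat a-a|\,dF\,dG$. By Lemma 2, $|\mathrm E\mathcal D-\varepsilon_m|\lesssim(m/n)^{1/2}$.

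Since $\widehat s\le2\max_k\alpha_k$, we have $L^*\le\mathcal D+2\max_k\alpha_k\,\|\widehat g-g\|_1$. The Efron–Stein inequality gives $\operatorname{var}\|\widehat g-g\|_1\le2/n$. Lemma 1 and Cauchy–Schwarz now give, with an absolute constant and for all $n$,

$$\mathcal R_n^*(m,b)\lesssim\Delta_n(m,b).\tag{9}$$

For the converse, integration over $x$ shows that $\|\widehat s\,\widehat g-g\|_1\le L^*$. It follows that

$$\mathcal D\le L^*+\int\widehat s\,|\widehat g-g|\le2L^*+\int|\widehat s-1|\,dG,$$

$$\|\widehat g-g\|_1=2\int(g-\widehat g)_+\le2L^*+2\int|\widehat s-1|\,dG.$$

By Lemma 1,

$$\mathrm E\mathcal D+\rho_n(b)\lesssim\mathcal R_n^*(m,b)+\tau.\tag{10}$$

We next bound $\mathrm E\mathcal D$ from below. Call $\delta>0$ *admissible* if there is a set $\mathcal S\subset[2\delta,1-2\delta]^2$ of area at least $\delta$ such that

$$\int q(z,z')\,\mathbf 1(|u-u'|\ge2\delta,\ |v-v'|\ge2\delta)\,dz'\ge\delta\qquad\text{for }z\in\mathcal S.$$

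Two applications of Cauchy–Schwarz show that the measure of $\{q>0\}$ is at least the fourth power of the area of $\{c>0\}$. Hence an admissible $\delta$ always exists.

Let $r\le\delta$. The area of $\mathcal S\cap(z_0+[-r,r]^2)$ is at most $4r^2$, and its integral over $z_0$ is at least $4\delta r^2$. It is therefore at least $2\delta r^2$ for all $z_0=(u_0,v_0)$ in a set of area at least $\delta/2$.

For such $z_0$, let $\mathcal E$ consist of the pairs with $z\in\mathcal S\cap(z_0+[-r,r]^2)$ and with $z'$ separated from $z$ as above. Then $\pi\ge2\delta^2r^2$. Apply Lemma 3 with $\delta^2$ in place of $\delta$, with $\xi_j=B_{k(j)}\{\mathbb G_n(v_0)\}$ and with $t=c(z_0)$. For large $m$, (6) and the sentence after it allow $\theta\asymp m^{1/2}$. Integrating over $z_0$ gives $\mathrm E\mathcal D\gtrsim(m/n)^{1/2}$.

Since $\tau=m^{-1/4}(m/n)^{1/2}$, (10) yields $\mathcal R_n^*(m,b)\gtrsim(m/n)^{1/2}$ once $m$ exceeds a bound depending on $\delta$. For smaller $m$, $(m/n)^{1/2}\lesssim n^{-1/2}$. Hence, for all $m$, with a constant depending only on an admissible $\delta$,

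$$\Delta_n(m,b)\lesssim\mathcal R_n^*(m,b)+n^{-1/2}.\tag{11}$$

Devroye and Penrod [5] proved that $\liminf n^{2/5}\inf_b\rho_n(b)>0$ for every density $g$, whenever $K_0$ is a bounded, symmetric, compactly supported density. The last term of (11) can thus be dropped for large $n$.

(ii) Let $b'=\min(b,1/m)$. Write $\widehat f_{x,m,b'}(y)-f_x(y)=(A1)+(A2)+(A3)+(A4)$, with

$$(A1)=\int K_{b'}(y-z)(\widehat a-a_m)(x,z)\,dG_n(z),\qquad(A2)=\int K_{b'}(y-z)\{a_m(x,z)-a_m(x,y)\}\,dG_n(z),$$

$$(A3)=a_m(x,y)\{\widehat g(y)-g(y)\},\qquad(A4)=(a_m-a)(x,y)\,g(y),$$

where $\widehat g$ has bandwidth $b'$. By Lemma 2, $(A1)$ contributes $O\{(m/n)^{1/2}\}$ to the risk. Since $c_m$ has uniform margins, $(A3)$ and $(A4)$ contribute $\rho_n(b')$ and $\varepsilon_m$.

For $(A2)$, put $\eta(t)=\int|\partial_vc_m(u,t)|\,du$. Then $\int|a_m(x,z)-a_m(x,y)|\,dF(x)$ is at most the integral of $\eta$ between $G(z)$ and $G(y)$. By (b), $\varphi\circ G$ is Lipschitz with constant $A/2$. So if $|y-z|\le b'$ and $t$ lies between $G(z)$ and $G(y)$, then

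$$|G(z)-t|\le Ab'\{\varphi(t)+Ab'/2\}.$$

As $G(Y)$ is uniform, the contribution of $(A2)$ is $\lesssim m^{-1}\|\varphi\eta\|_1+m^{-2}\|\eta\|_1$.

A polynomial $P$ of degree at most $m$ satisfies $\|P\|_\infty\le8m^2\|P\|_1$ on $[0,1]$, by Markov's inequality for polynomials. The two end intervals of length $1/(32m^2)$ therefore carry at most half of $\|P\|_1$, and so $\|P\|_1\lesssim m\|\varphi P\|_1$. Hence $\|\eta\|_1\lesssim m\|\varphi\eta\|_1$. By Lemma 4, $(A2)$ contributes $O(\varepsilon_m)$.

It remains to bound $\rho_n(b')$ when $b'=1/m<b$. Cauchy–Schwarz with the weight $(1+|y|)^\vartheta$ and condition (c) give

$$\mathrm E\|\widehat g-K_{b'}*g\|_1\le n^{-1/2}\int(K_{b'}^2*g)^{1/2}\lesssim(m/n)^{1/2}.$$

For the bias we use Shapiro's comparison argument [16]. Let a tilde denote the Fourier transform, and put $\Theta(\xi)=\{1-\widetilde K_0(\xi)\}(1+\xi^{-2})$. This function is positive everywhere, including at zero. Moreover, $\Theta-1$ is the transform of the integrable function $\int(z-|y|)_+K_0(z)\,dz-K_0(y)$. By Wiener's lemma, $1/\Theta$ is the transform of a finite signed measure.

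Let $g_b$ be the convolution of $g$ with $e^{-|y|/b}/(2b)$. The transform of $g-g_b$ is that of $g-K_b*g$ divided by $\Theta(b\xi)$. Hence $\|g_b-g\|_1\lesssim\|K_b*g-g\|_1\le\rho_n(b)$. Since $b^2g_b''=g_b-g$,

$$\|K_{b'}*g-g\|_1\le2\|g_b-g\|_1+b'^2\|g_b''\|_1\lesssim\rho_n(b).$$

We conclude that $\mathcal R_n(m,b')\lesssim\Delta_n(m,b)$, and (i) completes the proof. □

**Remark 1.** If $g$ is Lipschitz on $\mathbb R$ with constant $L$, then $G$ and $1-G$ are both at least $g^2/(2L)$, so (b) holds. In particular, (ii) applies to a normal response, as used in the simulations of [10], with any copula density, bounded or not.

**Remark 2.** Suppose that (a)–(c) hold, that $g$ has bounded variation and that $c\in C^2([0,1]^2)$. Then $\varepsilon_m=O(1/m)$. Taking $m\asymp n^{1/3}$ and $b=1/m$ in Theorem 1 gives $\mathcal R_n(m,b)=O(n^{-1/3})$. This is the $L^1$ counterpart of the pointwise rate that is out of reach in Remark 3 of [10].

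## 3. Rates of convergence for smooth joint densities

Write $\beta=d+\alpha$, with $d\ge0$ an integer and $0<\alpha\le1$. Let $\mathcal H(\beta,Q)$ be the class of densities on $\mathbb R^2$ that vanish outside $[0,1]^2$, whose partial derivatives of order at most $d$ are bounded by $Q$, and whose derivatives of order $d$ are $\alpha$-Hölder with constant $Q$. No lower bound is imposed on the margins.

We also consider one fixed density with two clusters. Let $\chi$ be a $C^\infty$ density that is positive exactly on $(0,1)$ and symmetric about $1/2$. Let $\chi_I$ be the density obtained by rescaling $\chi$ to an interval $I$. With $I_-=[0,1/4]$ and $I_+=[3/4,1]$, put

$$h_0(x,y)=\{\chi_{I_-}(x)\chi_{I_-}(y)+\chi_{I_+}(x)\chi_{I_+}(y)\}/2.$$

**Theorem 2.** *Assume (a). Let $\beta>0$ and $\beta'=\min(\beta,2)$, and let $Q$ be large enough in terms of $\beta$. Then, as $n\to\infty$,*

$$\sup_{h\in\mathcal H(\beta,Q)}\ \inf_{m\le n,\,b>0}\mathcal R_n^*(m,b)\asymp n^{-1/(4+2/\beta)},\qquad\sup_{h\in\mathcal H(\beta,Q)}\ \inf_{m\le n,\,b>0}\mathcal R_n(m,b)\asymp n^{-1/(3+1/\beta+1/\beta')}.$$

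*The same holds with the supremum and infimum interchanged. For the single density $h_0$,*

$$\inf_{m\le n,\,b>0}\mathcal R_n^*(m,b)\asymp n^{-1/4},\qquad\inf_{m\le n,\,b>0}\mathcal R_n(m,b)\asymp n^{-2/7}.$$

The upper bounds rest on two lemmas. With addition taken modulo one, let

$$\omega(t)=\sup_{0\le t_1,t_2\le t}\|c(\cdot+t_1,\cdot+t_2)-c\|_1 .$$

The first lemma determines how much smoothness the copula density inherits from $h$.

**Lemma 5.** *Uniformly over $\mathcal H(\beta,Q)$ and $0<t\le1$, $\ \omega(t)\lesssim t^{\beta/(\beta+1)}$.*

**Proof.** By symmetry, it suffices to consider shifts in $u$. Regard $\Phi(x)=h(x,\cdot)$ as a curve in $L^1[0,1]$, so that $\|\Phi(x)\|=f(x)$. For $0<w\le1$ and $\eta=w^\beta$, we construct a curve $\Psi$ with

$$\|\Psi\|\le1,\qquad\|\Phi-f\Psi\|\lesssim\eta,\qquad\text{total variation of }\Psi\lesssim1/w.$$

This suffices. Indeed, $\|c\{F(x),\cdot\}-c\{F(x'),\cdot\}\|_1=\|f_x-f_{x'}\|_1$, and composition with $F^{-1}$ does not increase variation. So a shift by at most $t$ changes $c$ by $O(\eta+t/w)$ in $L^1$, and we take $w=t^{1/(\beta+1)}$.

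If $\beta\le1$, divide $[0,1]$ into $\lceil1/w\rceil$ equal intervals. On each of them, let $\Psi$ be the value of $\Phi/f$ at the left endpoint, with $0/0=0$. The three properties are immediate.

If $\beta>1$, take $\Psi=\Phi/(f+\eta)$. The first two properties hold, and $\|\Psi'\|\le2\|\Phi'\|/(f+\eta)$.

We use a lemma of Colombini, Jannelli and Spagnolo [3]; see also Theorem A in [7]. For $\beta>1$, the $\beta$-th root of a nonnegative function on $[0,1]$ is absolutely continuous, with variation bounded in terms of $\beta$ and the Hölder norm of order $\beta$ of the function. Applied to $f+\eta$, this shows that $\ln(f+\eta)$ has variation $\lesssim\eta^{-1/\beta}=1/w$.

We can therefore cut $[0,1]$ into $O(1/w)$ intervals $I$ of length at most $w$, on each of which $f+\eta$ varies by at most a factor $e$. Let $P$ be the Taylor polynomial of $\Phi$ of degree $d$ at an endpoint of $I$. On $I$ we have $\|\Phi-P\|+|I|\,\|\Phi'-P'\|\lesssim\eta$. Markov's inequality for polynomials, applied to linear functionals of $P$, gives

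$$|I|\sup_I\|\Phi'\|\lesssim\sup_I\|\Phi\|+\eta\lesssim\inf_I(f+\eta).$$

Thus each interval contributes $O(1)$ to the variation of $\Psi$. □

The next lemma is where smoothing last pays off. It replaces the term $(m/n)^{1/2}=(nr^2)^{-1/2}$ in $\Delta_n$ by $(nrb)^{-1/2}$. Lemma 2 is too crude for this purpose.

**Lemma 6.** *For every copula density, $\varepsilon_m\lesssim\omega(r)$. If (a) holds, $0\le Y\le1$ and $b\le1$, then*

$$\mathcal R_n(m,b)\lesssim\omega(r)+(nrb)^{-1/2}+\int\|K_b*f_x-f_x\|_1\,dF(x).$$

*The constants depend only on $K_0$.*

**Proof.** We first record two inequalities. Let $\nu_t$, $0\le t\le1$, be measures on $[0,1]$ of mass at most 2, with $\int(z-t)^2\nu_t(dz)\le\sigma^2$. For any curve $\Gamma$ in a normed space, with total variation $\operatorname{TV}(\Gamma)$,

$$\iint\|\Gamma(z)-\Gamma(t)\|\,\nu_t(dz)\,dt\le6\sigma\operatorname{TV}(\Gamma).\tag{12}$$

Indeed, by Chebyshev's inequality, a given point $t_0$ lies between $z$ and $t$ on a set of measure at most $\int\min\{2,\sigma^2/(t-t_0)^2\}\,dt\le6\sigma$. Now integrate over $t_0$ against the variation measure of $\Gamma$.

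For an integer $N\ge1$, let $\mathcal V$ be the class of functions on $[0,1]$ that are bounded by 1 and have variation at most $N$. For independent pairs $(\zeta_i,V_i)$,

$$\mathrm E\sup_{\psi\in\mathcal V}\Big|\sum_i\{\zeta_i\psi(V_i)-\mathrm E\zeta_i\psi(V_i)\}\Big|\lesssim\Big(N\sum_i\mathrm E\zeta_i^2\Big)^{1/2}.\tag{13}$$

To see this, symmetrize and write $\psi=-1+\int_{-1}^1\mathbf 1(\psi>t)\,dt$. On the sample, $\{\psi>t\}$ is a union of $N_t$ intervals, where $\int N_t\,dt\le N+2$. It splits into at most $1+N_t/N$ unions of at most $N$ intervals. These unions form a Vapnik–Chervonenkis class of dimension $2N$, familiar in density estimation [4]. So (13) follows from Dudley's and Haussler's bounds [17, Corollary 2.2.8 and Theorem 2.6.4].

Let $\gamma$ be the average of the shifts of $c$ over $[0,r]^2$. It is a Lipschitz copula density, and

$$\gamma\le1/r,\qquad\|\gamma-c\|_1\le\omega(r),\qquad\max(\|\partial_u\gamma\|_1,\|\partial_v\gamma\|_1)\le\omega(r)/r.$$

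The operator $T$ of Lemma 4 satisfies $Tp(t)=\int p\,d\nu_t$, where $\nu_t$ is the law of $\{\mathrm{Bin}(m-1,t)+\mathrm{Unif}(0,1)\}/m$. Hence (12) applies with $\sigma=r$ in each coordinate, and $\varepsilon_m\le14\,\omega(r)$.

For the second claim, take $N=\lceil\operatorname{TV}(K_0)/b\rceil$. If $|\phi|\le1$, then $(K_b*\phi)\circ G^{-1}\in\mathcal V$. Put $u=F(x)$ and $w_i=n^{-1}B_{k(R_i)}\{\mathbb F_n(u)\}$. By duality, $\|\widehat f_{x,m,b}-K_b*f_x\|_1\le\sup_{\psi\in\mathcal V}|T_0-T_7|$, where

$$T_0=\sum_iw_i\,\frac1n\sum_jB_{k(S_i)}(j/n)\psi(V_{(j)}),\qquad T_7=\int\psi(v)c(u,v)\,dv.$$

Let $\bar\psi$ be the step function equal to $\int B_{k(i)}\,(\psi\circ\mathbb G_n^{-1})$ on $[V_{(i)},V_{(i+1)})$, with the first and last steps extended to 0 and 1. The beta laws $B_k$ increase stochastically with $k$, so quantile coupling shows that $\bar\psi\in\mathcal V$. This lets us apply (13) although $\bar\psi$ depends on the data. Insert

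$$T_1=\sum_iw_i\bar\psi(V_i),\qquad T_2=\sum_iw_i\int\bar\psi(v)c(U_i,v)\,dv,\qquad T_3=\int\bar\psi(v)\gamma(u,v)\,dv,$$

$$T_4=\int\bar\psi(v)\gamma(u,v)\,d\mathbb G_n(v),\qquad T_5=\int\psi(v)\gamma(u,v)\,d\mathbb G_n(v),\qquad T_6=\int\psi(v)\gamma(u,v)\,dv.$$

We bound $E_j=\mathrm E\int\sup_\psi|T_j-T_{j-1}|\,du$ for $j=1,\dots,7$. Note that $\int w_i\,du=\alpha_{k(R_i)}/n$ and $\sum_iw_i=s_0\{\mathbb F_n(u)\}$.

*The term $E_1$.* The Riemann sums give $|T_1-T_0|\le2\sum_iw_iM_{k(S_i)}/n$. Since $M_k\le n$, Lemma 1 and (4) yield $E_1\lesssim\tau$.

*The term $E_2$.* Apply (13) conditionally on $U_1,\dots,U_n$. We have $\mathrm E\int\sum_iw_i^2\,du\le n^{-2}\sum_iM_{k(i)}\mathrm E\alpha_{k(i)}\lesssim\tau^2$, so $E_2\lesssim N^{1/2}\tau$.

*The term $E_3$.* We have

$$|T_3-T_2|\le\sum_iw_i\|c(U_i,\cdot)-\gamma(U_i,\cdot)\|_1+\sum_iw_i\|\gamma(U_i,\cdot)-\gamma(u,\cdot)\|_1+\Big|\sum_iw_i-1\Big|.$$

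The norms in the first sum are at most 2. By Lemma 1, the first and third terms therefore contribute $\omega(r)+O(\tau)$. For the second, use (12) with $\nu_u=\sum_iw_i\delta_{U_i}$. By (7) we can take $\sigma\lesssim r+D$, and $\mathrm ED\lesssim r$. Hence $E_3\lesssim\omega(r)+\tau$.

*The terms $E_4$ and $E_6$.* Since $\int\gamma(u,v)^2\,dv\le1/r$, (13) bounds both by a multiple of $N^{1/2}\tau$.

*The term $E_5$.* Put $\Gamma(t)=\gamma\{\cdot,\mathbb G_n^{-1}(t)\}\in L^1[0,1]$ and $\nu_t=n^{-1}\sum_iB_{k(i)}(t)\delta_{i/n}$. Then

$$\int\sup_\psi|T_5-T_4|\,du\le\iint\|\Gamma(z)-\Gamma(t)\|_1\,\nu_t(dz)\,dt+\|s_0-1\|_1.$$

By (7) and (12), $E_5\lesssim\omega(r)+\tau$.

Finally, $E_7\le\omega(r)$. As $N^{1/2}\tau\asymp(nrb)^{-1/2}$, the lemma follows. □

**Proof of Theorem 2.** *Upper bounds.* On $\mathcal H(\beta,Q)$, for $b\le1$, the integral in Lemma 6 is $O(b^{\beta'})$ and $\rho_n(b)\lesssim b^{\beta'}+(nb)^{-1/2}$. By (9) and Lemmas 5 and 6,

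$$\mathcal R_n^*(m,b)\lesssim r^{\beta/(\beta+1)}+b^{\beta'}+(nr^2)^{-1/2}+(nb)^{-1/2},\qquad\mathcal R_n(m,b)\lesssim r^{\beta/(\beta+1)}+b^{\beta'}+(nrb)^{-1/2}.$$

In each case let $\varrho$ be the claimed rate, and take $m=\lceil\varrho^{-2-2/\beta}\rceil\le n$ and $b=\varrho^{1/\beta'}$. Then all terms are $O(\varrho)$.

For $h_0$, the copula density equals 2 on $[0,1/2]^2\cup[1/2,1]^2$, so $\omega(r)\lesssim r$. Take $m\asymp n^{1/2}$ and $b=n^{-1/5}$ for (2), and $m\asymp n^{4/7}$ and $b=n^{-1/7}$ for (3).

*Construction for the lower bounds.* For a large integer $J$, divide $[1/4,3/4]$ into equal consecutive intervals $I_1,\dots,I_{2J}$. Put $p=J^{-\beta-1}/8$ and

$$f_-=(1/2-Jp)\chi_{I_-}+p\sum_{j\text{ even}}\chi_{I_j},\qquad f_+=(1/2-Jp)\chi_{I_+}+p\sum_{j\text{ odd}}\chi_{I_j},$$

$$h_J(x,y)=f_-(x)\chi_{I_-}(y)+f_+(x)\chi_{I_+}(y)\big[1+\tfrac12J^{-\beta}\sin\{J(y-7/8)\}\big].$$

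All $h_J$ lie in $\mathcal H(\beta,Q)$ when $Q$ is large.

For $h_0$ and $h_J$, the copula density equals 2 on $(A_-\times[0,1/2])\cup(A_+\times[1/2,1])$ and vanishes elsewhere. Here $A_-\supset[0,3/8]$ and $A_+\supset[5/8,1]$ partition $[0,1]$. For $h_J$, the interval $[1/2-Jp,1/2+Jp]$ consists of $2J$ pieces of length $p$, belonging alternately to $A_+$ and $A_-$. The number $\delta=1/256$ is admissible for all these copulas, with $\mathcal S=[1/16,1/8]^2$, so (11) holds uniformly. From now on $n$ is large, and the constants do not depend on $J$.

*Mass placed in the wrong cluster.* Let

$$W=\int_{A_-}\frac1n\sum_{j:\,V_{(j)}>1/2}c_{m,n}\{\mathbb F_n(u),j/n\}\,du.$$

Since $c=0$ on $A_-\times(1/2,1]$, Lemma 2 gives $\mathrm EW\lesssim\Delta_n(m,b)$. If $b\le1/4$, the kernels centred at the responses in $I_+$ put all their mass above $1/2$, so $\mathrm EW\le\mathcal R_n(m,b)$.

Call $u\in A_-\cap[1/4,5/8]$ *exposed* if $A_+\cap[u,u+r/4]$ has length at least $r/16$. For such $u$, the number of $i$ with $U_i\in[u,u+r/4]$ and $V_i\in[5/8,7/8]$ is binomial, with mean at least $nr/32\ge n^{1/2}/32$. With probability at least $1/2$, this number is at least $nr/64$ and $D\le2n^{-1/2}$.

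On that event, each such $i$ has at least $nr/16$ indices $j$ with $|j/n-V_i|\le r/16$. These indices satisfy $V_{(j)}>1/2$ and, by (6), $B_{k(R_i)}\{\mathbb F_n(u)\}B_{k(S_i)}(j/n)\gtrsim r^{-2}$. The integrand of $W$ at $u$ is then $\gtrsim1$.

For $h_0$, all points of $[1/2-r/8,1/2)$ are exposed. For $h_J$, all the short pieces of $A_-$ are exposed if $r\ge8p$. Hence

$$\mathrm EW\gtrsim r\ \text{ for }h_0,\qquad\mathrm EW\gtrsim J^{-\beta}\ \text{ for }h_J\text{ if }r\ge J^{-\beta-1}.\tag{14}$$

*Lower bounds for (2).* For $h_0$, (14) gives $\Delta_n\gtrsim r+(nr^2)^{-1/2}\gtrsim n^{-1/4}$. For $h_J$, take $J=\lceil n^{1/(4\beta+2)}\rceil$. Either (14) applies, or $(m/n)^{1/2}\ge J^{\beta+1}n^{-1/2}\ge J^{-\beta}$. So $\Delta_n\gtrsim J^{-\beta}$ for all $m$ and $b$. Both lower bounds now follow from (11).

*Random error of (3).* We show that there is $b_0\in(0,1/4)$ such that, for $h_0$ and all $h_J$,

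$$\mathcal R_n(m,b)\gtrsim\{nr\max(b,r)\}^{-1/2}\qquad\text{if }\max(b,r)\le b_0.\tag{15}$$

Let $\Lambda$ be a large constant, and put $b_0=1/(24\Lambda)$ and $\ell=\Lambda\max(b,r)$. Take $u_0=F(x)\in[1/16,1/8]$ and an interval $I\subset[1/8,1/4]$ of length $3\ell$. The integral of $\widehat f_{x,m,b}$ over $\{y:G(y)\in I\}$ is the statistic of Lemma 3, with

$$\xi_i=\frac1n\sum_jB_{k(i)}(j/n)\int_{\{G(y)\in I\}}K_b(y-Y_{(j)})\,dy.$$

Let $\mathcal E$ consist of the pairs with $|u-u_0|\le r$, with $v$ in the middle third of $I$, and with $z'\in[1/4,3/8]\times[3/8,1/2]$. On this set $q=4$, so $\pi=r\ell/8\ge1/(8n)$. We use Lemma 3 with $\delta=1/16$, which fixes $\lambda$.

Suppose that $D\le\lambda r$ and $V_{(i)}\in[1/8,1/2]$. By (4), replacing the weights $n^{-1}B_{k(i)}(j/n)$ by the probabilities $\int_{(j-1)/n}^{j/n}B_{k(i)}$ changes $\xi_i$ by $O(n^{-1/2})$. Under these probabilities, $|V_{(j)}-V_{(i)}|$ has mean $O(r)$. Also, $G$ is Lipschitz uniformly in $J$.

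For large $\Lambda$ it follows that $\xi_i\ge3/4$ if $V_{(i)}$ is in the middle third of $I$, and that $\xi_i\le1/4$ if $V_{(i)}\in[3/8,1/2]$. Lemma 3 with $\theta=1/2$ bounds the mean absolute error of this integral from below by a multiple of $(mr\ell/n)^{1/2}$. Summing over at least $1/(48\ell)$ disjoint intervals $I$ and integrating over $u_0$ gives (15).

*Lower bounds for (3).* For any joint density, $\int\widehat f_{x,m,b}(y)\,dF(x)=\int K_b(y-z)\widehat s(z)\,dG_n(z)$. By Lemma 1, for every $\xi$,

$$\min(b^2\xi^2,1)\,|\widetilde g(\xi)|\lesssim\|K_b*g-g\|_1\le\rho_n(b)\le\mathcal R_n(m,b)+O(\tau).\tag{16}$$

For our densities, $|\widetilde g(1)|\ge\cos(1/2)$. For $h_J$ we also have $|\widetilde g(J)|\gtrsim J^{-\beta}$, because $\widetilde\chi$ decays faster than any power.

If $b>b_0$, then (16) gives $\mathcal R_n\gtrsim1$. If $b\le b_0<r$, then (14) gives $\mathcal R_n\gtrsim1$ for $h_0$ and $\mathcal R_n\gtrsim J^{-\beta}$ for $h_J$. So we may assume that $\max(b,r)\le b_0$. In that case (15) absorbs the term $O(\tau)$ in (16).

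For $h_0$, (14)–(16) yield

$$\mathcal R_n(m,b)\gtrsim r+b^2+\{nr\max(b,r)\}^{-1/2}\gtrsim n^{-2/7}.$$

For $h_J$, take $J=\lceil n^{1/(3\beta+1+\beta/\beta')}\rceil$. If $r\ge J^{-\beta-1}$, then (14) gives $\mathcal R_n\gtrsim J^{-\beta}$. If $b\ge J^{-\beta/\beta'}$, then (16) gives the same bound, with $\xi=J$ for $\beta\le2$ and $\xi=1$ for $\beta>2$. In the remaining case $\max(b,r)\le J^{-\beta/\beta'}$, and (15) gives

$$\mathcal R_n(m,b)\gtrsim(J^{\beta+1+\beta/\beta'}/n)^{1/2}\ge J^{-\beta}.$$

In the upper bounds, $m$ and $b$ do not depend on $h$. In the lower bounds, $h_J$ does not depend on $m$ or $b$. Both orders of supremum and infimum are therefore covered. □

**Remark 3.** Condition (c) cannot be omitted from Theorem 1(ii). Take the copula of $h_0$ and $g(y)\propto(1+y^2)^{-5/8}$, which satisfies (b). For $1/n\le b\le1$,

$$\rho_n(b)\lesssim b^2+\int\min[g,\{g/(nb)\}^{1/2}]\lesssim b^2+(nb)^{-1/5}.$$

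With $m\asymp n^{1/2}$ and $b=n^{-1/11}$, (9) gives $\mathcal R_n^*=O(n^{-2/11})$. In contrast, $\mathcal R_n(m,b)\gtrsim n^{-1/6}$ for all $m$ and $b$, as we now show.

If $b\le n^{-1/6}$, then $\Pr\{\widehat g(y)=0\}\ge1/2$ whenever $|y|$ exceeds a large multiple of $n^{2/3}$. Hence $\rho_n(b)\gtrsim n^{-1/6}$, and (16) gives the claim. If $b>1$, then (16) gives $\mathcal R_n\gtrsim1$.

In between, we use the jump of $f_x=2g\mathbf 1_{(0,\infty)}$ when $F(x)>1/2$. Let $e=\|\widehat f_{x,m,b}-f_x\|_1$, and let $w$ be the modulus of continuity of $K_0$. The estimator is the convolution of $K_b$ with a positive measure. So, for $0<\eta\le1$,

$$2g(1)\eta b-e\le\int_0^{\eta b}\{\widehat f_{x,m,b}(y)-\widehat f_{x,m,b}(y-\eta b)\}\,dy\le\eta w(\eta)\int_{-3b}^{3b}\widehat f_{x,m,b}\le\eta w(\eta)\{6g(0)b+e\}.$$

A small fixed $\eta$ yields $e\gtrsim b$, as required.

**Remark 4.** The change of bandwidth in Theorem 1(ii) is needed as well. Take the same copula, a normal response, $m\asymp n^{1/2}$ and $b=n^{-1/5}$. Then (9) gives $\mathcal R_n^*(m,b)=O(n^{-1/4})$, while the jump argument of Remark 3 gives $\mathcal R_n(m,b)\gtrsim n^{-1/5}$.

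We end by relating these results to earlier work. The Rosenblatt estimator [13] divides a bivariate kernel estimator $\widehat h$ by its first margin. By the triangle inequality, its loss is at most $2\|\widehat h-h\|_1$. The usual bias and variance bounds then give the last column of Table 1. The other two columns are the exact orders from Theorem 2.

**Table 1.** Order of the $L^1$ risk under optimal tuning, in the worst case over each class.

| Joint density | Estimator (2) | Estimator (3) | Rosenblatt (upper bound) |
|---|---|---|---|
| $\mathcal H(\beta,Q)$, $\beta\le2$ | $n^{-\beta/(4\beta+2)}$ | $n^{-\beta/(3\beta+2)}$ | $n^{-\beta/(2\beta+2)}$ |
| $\mathcal H(\beta,Q)$, $\beta\ge2$ | $n^{-\beta/(4\beta+2)}$ | $n^{-2\beta/(7\beta+2)}$ | $n^{-1/3}$ |
| $h_0$ | $n^{-1/4}$ | $n^{-2/7}$ | $n^{-1/3}$ |

The rate results in [6,9,10] assume that the copula is smooth, as do the wavelet results in [1]. Bouezmarni, El Ghouch and Taamouti [2] allow $c$ to be unbounded at the corners. Schärer and Trutschnig [15] prove consistency of Bernstein estimators of the conditional distribution function when the copula has a continuous Markov kernel. Theorem 1 requires only that $c$ exists, and to our knowledge (2) and (3) have not been compared in risk before. Lemma 4 is related to the strong converse inequality of Gonska and Zhou [8] for the univariate Kantorovich operator, which we do not use.

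Theorem 2 does not conflict with the pointwise rates in [10], because a smooth joint density need not have a smooth copula. Where a marginal density is small, the rank transformation compresses the variation of $f_x$ into a short interval. Only the smoothness $\beta/(\beta+1)$ of Lemma 5 survives, and this exponent is sharp, since a larger one would contradict Theorem 2.

Estimator (2) resolves such intervals by Bernstein smoothing in both coordinates and pays the corresponding variance twice. Estimator (3) averages over the response on its original scale, and so pays it only once.
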